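# Limits of feasibility-based preprocessing for the single-source capacitated facility location problem with strict customer preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Büsing, Leitner and Wrede introduced the preprocessing method *ImplDem* for the *single-source capacitated facility location problem with customer preferences (SSCFLPCP)*. It worked well for closest assignments but poorly for perturbed ones, and they asked for better methods. We determine how far any method can go that eliminates variables through linear equations valid for all feasible solutions. For arbitrary strict preferences, we compute all such equations in polynomial time. We then study $n$ customers and $n$ facilities placed uniformly at random in a square of area $n$, with unit demands and a common capacity $Q\ge C_0\ln n$, where $C_0$ is a large constant. For closest assignments and $Q\le n^{2/3}$, the existing methods leave $\Theta(Q^{3/2})$ variables per customer in expectation, and this is optimal up to a constant factor. For triangular perturbations and $Q\le n/\ln n$, with high probability only a $\Theta(1/Q)$ fraction of the variables can be eliminated. For logit perturbations of scale $\sigma$ with $C_0\sqrt{\ln n}\le\sigma\le\sqrt n/Q$, the optimum is $\Theta(\sigma^2Q^2)$ variables per customer in expectation, whereas the existing methods leave $\Omega(\sigma Q\sqrt n)$.

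**Keywords:** facility location, customer preferences, preprocessing, lower bounds, probabilistic analysis

## 1 Introduction

In many location problems, a planner decides which facilities to open, but the customers decide where to go. If facilities have capacities, the planner must choose them so that none is overloaded when every customer visits their favourite open facility. Finding the cheapest such choice is the *single-source capacitated facility location problem with customer preferences* (SSCFLPCP).

The standard integer program has an allocation variable for each pair of a customer and a facility. Many of these pairs are impossible. A customer visits a facility only if everything they prefer is closed, and these closures may send too many other customers to the same facility. Büsing et al. (2025b) turn this observation into the method *ImplDem*. In their experiments with closest assignments, it usually fixes more than half of the allocation variables. After a random perturbation of the preferences, it fixes far fewer. They leave better preprocessing for perturbed preferences as a research question.

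We study how much room for improvement there is. Our benchmark is the best *feasibility-based* method, that is, the best method that eliminates variables through linear equations satisfied by all feasible solutions. Methods that use costs to discard feasible solutions are outside this class. Our contributions are as follows.

- For strict preferences, we describe the affine hull of the feasible solutions and compute it in polynomial time. This gives an optimal feasibility-based method.
- On random planar instances with closest assignments, we prove that the existing methods are optimal up to a constant factor.
- For the triangular perturbation of Cánovas et al. (2007), we prove that no feasibility-based method eliminates more than a vanishing fraction of the variables.
- For logit perturbations, we determine the optimum up to a constant factor. The existing methods miss it by a factor $n^{1/2-o(1)}$ or more if the capacity and the noise scale are polylogarithmic.

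Table 1 gives the bounds and parameter ranges for the last three results.

| Preference type | Range | Existing methods | Best possible |
|---|---|---|---|
| Closest (Theorem 2) | $Q\le n^{2/3}$ | $\Theta(Q^{3/2})$ | $\Theta(Q^{3/2})$ |
| Triangular (Theorem 3) | $Q\le n/\ln n$ | $n-O(n/Q)$ | $n-\Theta(n/Q)$ |
| Logit (Theorem 4) | $C_0\sqrt{\ln n}\le\sigma\le\sqrt n/Q$ | $\Omega(\sigma Q\sqrt n)$ | $\Theta(\sigma^2Q^2)$ |

*Table 1: Expected number of remaining variables per customer. There are $n$ customers and $n$ facilities, uniform in a square of area $n$, with unit demands and capacity $Q\ge C_0\ln n$.*

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 derives the optimal method, Section 5 analyses random instances, and Section 6 concludes. Four technical proofs are given in the Appendix.

## 2 Related work

Facility location with preference orderings goes back to Hanjoul and Peeters (1987). For the uncapacitated problem, Cánovas et al. (2007) identify variables belonging to equal preference sets, and Vasilyev et al. (2013) study the polytope. Without capacities, our Theorem 1 amounts to comparing preference sets, and we claim no novelty for that case.

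The closest work is that of Büsing et al. (2025b), who introduce the methods *CloseViolatedFacs* and *ImplDem* and evaluate them experimentally. Büsing et al. (2024) study the complexity of the SSCFLPCP and show that feasibility is decidable in polynomial time for strict preferences. The repeated closing of overloaded facilities in Section 4 comes from these papers. Applying such a procedure after a tentative decision is a form of probing (Savelsbergh, 1994). Büsing et al. (2025a) exploit strict preferences for preprocessing and branching in a combinatorial algorithm. Domínguez and Jaime-Alcántara (2025) treat a different model, in which customers may be turned away from full facilities.

Uniform points in a square are a standard source of test instances (Cornuéjols et al., 1991), and the logit model is a standard model of customer choice (McFadden, 1974). The exponent $3/2$ arises from the same scaling as the cube-root law for random convex hulls (Rényi and Sulanke, 1963). Our lower bound for closest assignments uses the Lipschitz percolation argument of Dirr et al. (2010). The idea of stopping a growing region with such a Lipschitz barrier appears in Dirr et al. (2011).

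We are not aware of an earlier description of the affine hull with capacities, or of earlier bounds on what preprocessing can achieve on these random instances.

## 3 Problem definition, notation, and an integer linear programming formulation

An instance has customers $I$ with demands $d_i\in\mathbb N_0$, facilities $J$ with capacities $Q_j\in\mathbb N_0$ and opening costs $f_j$, and assignment costs $c_{ij}$. Throughout, every customer ranks all facilities without ties. Let $J^>_{ij}$ be the set of facilities that $i$ likes less than $j$, and let $J^\ge_{ij}=J^>_{ij}\cup\{j\}$. We use the formulation studied by Büsing et al. (2025b):

$$
\begin{aligned}
\min\quad&\sum_{j\in J}f_jy_j+\sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij}\\
\text{s.t.}\quad&\sum_{j\in J}x_{ij}=1&&\forall i\in I,\\
&\sum_{i\in I}d_ix_{ij}\le Q_jy_j&&\forall j\in J,\\
&y_j+\sum_{k\in J^>_{ij}}x_{ik}\le1,\qquad x_{ij}\le y_j&&\forall i\in I,\ j\in J,\\
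&x_{ij},y_j\in\{0,1\}&&\forall i\in I,\ j\in J.
\end{aligned}\tag{1}
$$

**Notation.** For $j\in F\subseteq J$, the *load* $L_j(F)$ is the demand of the customers whose favourite in $F$ is $j$. Facility $j$ is *overloaded* in $F$ if $L_j(F)>Q_j$. A nonempty set without overloaded facilities is *feasible*. The solutions of (1) correspond bijectively to the feasible sets. We denote their convex hull by $P$ and put $\dim\emptyset=-1$. Opening further facilities cannot raise a load:

$$L_j(G)\le L_j(F)\qquad\text{for }j\in F\subseteq G.\tag{2}$$

## 4 Preprocessing

We first define the class of methods under study.

**Definition 1** (Feasibility-Based Preprocessing). *A method is* feasibility-based *if it fixes or substitutes variables only by means of linear equations that all solutions of (1) satisfy.*

Such a method expresses every solution as an affine function of the remaining variables. It therefore leaves at least $\dim P$ variables. By the *existing methods* we mean the following three, of which the first two are due to Büsing et al. (2025b).

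1. *CloseViolatedFacs* starts from $J$ and deletes overloaded facilities until none is left.
2. *ImplDem* fixes $x_{ij}=0$ if the *implied demand* $\mathcal D(i,j)$ exceeds $Q_j$. For strict preferences, $\mathcal D(i,j)=L_j(J^\ge_{ij})$.
3. The rule of Cánovas et al. (2007) identifies $x_{ij}$ with $x_{lj}$ if $J^\ge_{ij}=J^\ge_{lj}$.

Let $N$ be the number of allocation variables left after applying them in this order. By (2), the first method can only raise implied demands. With $\mathcal D$ evaluated in the original instance, we thus have

$$\dim P-|J|\ \le\ N\ \le\ |\{(i,j):\mathcal D(i,j)\le Q_j\}|.\tag{3}$$

**Definition 2** (Kernel). *The* kernel *$K(S)$ of $S\subseteq J$ is the union of all feasible subsets of $S$. We write $K_{ij}=K(J^\ge_{ij})$ and $K_j=K(J\setminus\{j\})$.*

By (2), a nonempty kernel is feasible, and a facility that is overloaded in $S$ lies in no feasible subset of $S$. Hence, repeatedly deleting overloaded facilities from $S$ yields $K(S)$.

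Kernels determine all valid equations. To state them, we use the coordinates

$$z_{ij}=\sum_{k\in J^\ge_{ij}}x_{ik},\qquad z_j=1-y_j.$$

This affine change of coordinates is invertible and preserves integrality in both directions.

**Theorem 1.** *Consider a feasible instance with strict preferences. The affine hull of $P$ is defined by*

$$z_a=0\ \text{ if }K_a=\emptyset,\qquad z_a=1\ \text{ if }K_a=K(J),\qquad z_a=z_b\ \text{ if }K_a=K_b,\tag{4}$$

*where $a,b\in(I\times J)\cup J$. Its dimension is the number $\kappa$ of distinct kernels $K_a$ other than $\emptyset$ and $K(J)$. Given sorted preference lists, the variables can be grouped by their kernels in $O(|I||J|(|I|+|J|))$ operations.*

*Proof.* Let $F$ be feasible. In the corresponding solution, $z_{ij}=1$ if and only if $F\subseteq J^\ge_{ij}$, and $z_j=1$ if and only if $F\subseteq J\setminus\{j\}$. In both cases, $z_a$ is the indicator of $F\subseteq K_a$. Thus equations (4) are valid. They define an affine space of dimension $\kappa$.

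List the distinct nonempty kernels $K_a$ as $K^1,\dots,K^{\kappa+1}$ by nondecreasing size. The list includes $K(J)$, which belongs to any customer's first choice. Each $K^s$ is feasible. In a coordinate with kernel $K^t$, its $z$-vector has entry one if $K^s\subseteq K^t$, and zero otherwise. These entries form a triangular matrix with unit diagonal. Hence $P$ contains $\kappa+1$ affinely independent points.

For the running time, fix $i$ and compute $K(J)$. Then remove the facilities in the order of $i$'s ranking, deleting overloaded facilities after each removal. This produces all kernels $K_{ij}$. Every customer keeps a pointer to their favourite remaining facility, and this pointer only moves forward. The pass takes $O(|I||J|+|J|^2)$ operations, including recording the kernels. Each $K_j$ takes $O(|I||J|)$ operations. Radix sort groups all incidence vectors in $O(|I||J|^2)$ operations. □

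Substituting (4) into (1) leaves exactly $\dim P$ binary variables, so this method is optimal. Our lower bounds use the following consequence, which is trivial for infeasible instances.

**Corollary 1.** *If the kernels $K_{ij}$ include $m$ distinct nonempty sets, then $\dim P\ge m-1$.*

## 5 Bounds for random instances

In this section, we compare $N$ with $\dim P$ for three preference types.

### 5.1 Set-up

We place $n$ customers and $n$ facilities independently and uniformly in $\Gamma=[0,\sqrt n]^2$ and identify them with their positions. The cost $c_{ij}$ is the Euclidean distance. Demands are one, and every capacity equals the integer $Q$. Customer $i$ ranks the facilities by increasing *perceived cost* $\tilde c_{ij}$. Given the positions, the perceived costs are independent and of one of the following types.

- **Closest:** $\tilde c_{ij}=c_{ij}$.
- **Triangular:** $\tilde c_{ij}$ has the triangular distribution on $[\min_kc_{ik},\max_kc_{ik}]$ with mode $c_{ij}$. This follows Cánovas et al. (2007), whose procedure Büsing et al. (2025b) use.
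- **Logit with scale $\sigma$:** $\tilde c_{ij}=c_{ij}+\sigma\ln\xi_{ij}$, where $\xi_{ij}$ is exponential with mean one.

Preferences are strict almost surely. We assume throughout that $Q\ge C_0\ln n$ for a sufficiently large absolute constant $C_0$, and that $n$ is sufficiently large. In particular, $e^{-Q}\le n^{-10}$. Asymptotic notation hides absolute constants.

The proofs also use a small constant $\varepsilon\in(0,1/8]$. We will bound several expected loads by $O(\ln n+\varepsilon Q)$, with hidden constants independent of $\varepsilon$ and $C_0$. We fix $\varepsilon$ and $C_0$ so that each of these bounds is at most $Q/8$.

A customer is *central* if they lie in $[\sqrt n/4,3\sqrt n/4]^2$. Let $\tau=C_1\sqrt{\ln n}$, with $C_1$ as in Lemma 1, and take $C_0\ge C_1$.

**Definition 3** (Regular Set). *A finite subset of $\Gamma$ is* regular *if every disc with centre in $\Gamma$ and radius $s\in[\tau,\sqrt n]$ contains between $s^2/1100$ and $15s^2$ of its points.*

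**Lemma 1.** *There is an absolute constant $C_1$ with the following property. Retain each of $n$ independent uniform points of $\Gamma$ independently with probability $q\ge1/100$. Then the retained set is regular with probability at least $1-n^{-10}$.*

The proof is in the Appendix. Given the facility positions and $k\in F\subseteq J$, define the *expected load*

$$\mu_k(F)=\int_\Gamma\Pr[\text{a customer at }p\text{ chooses }k\text{ from }F]\,dp.$$

**Lemma 2.** *Condition on the facility positions and on the position and perceived costs of one customer. Let $k\in F\subseteq J$ be determined by these data. If $\mu_k(F)\le Q/8$, then $k$ is overloaded in $F$ with probability at most $e^{-Q}$.*

*Proof.* At least $Q$ of the other customers would have to choose $k$. They do so independently, each with probability $\mu_k(F)/n$. The probability is thus at most $\mu_k(F)^Q/Q!\le(e/8)^Q\le e^{-Q}$. □

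### 5.2 Closest assignments

Serving a customer at distance $R$ requires a disc of radius $R$ without open facilities. Informally, the roughly $R^2$ customers in this disc share roughly $R^{2/3}$ facilities near its boundary. The loads then have order $R^{4/3}$, so the critical radius has order $Q^{3/4}$. The next theorem makes this precise.

**Theorem 2.** *For closest assignments and $C_0\ln n\le Q\le n^{2/3}$, both $\mathbb E[N]$ and $\mathbb E[\dim P]$ are $\Theta(nQ^{3/2})$.*

By (3), it suffices to prove the following two propositions. The first bounds what *ImplDem* leaves.

**Proposition 1.** *Under the assumptions of Theorem 2, the expected number of pairs with $\mathcal D(i,j)\le Q$ is $O(nQ^{3/2})$.*

*Proof.* Condition on the positions of $i$ and $j$, and suppose that $R=c_{ij}\ge Q^{3/4}$. Put $b=24Q/R$, so that $b\le R/4\le\sqrt n/2$. Let $p_0$ be the midpoint of $i$ and $j$. One axis of $\Gamma$ forms an angle of at least $45^\circ$ with the line through $i$ and $j$. Move from $p_0$ by $b$ parallel to this axis, in a direction that stays in $\Gamma$, and call the resulting point $p_1$. The triangle $\Delta$ with vertices $j,p_0,p_1$ lies in $\Gamma$ and has area at least $Rb/(4\sqrt2)>4.2Q$.

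We show that only facilities in a small rectangle can take customers in $\Delta$ away from $j$. Choose orthonormal coordinates with $j=(0,0)$ and $i=(0,R)$, and write $p_1=p_0+(b_1,b_2)$. A facility $k=(k_1,k_2)\in J^>_{ij}$ satisfies

$$2Rk_2\le|k|^2.\tag{5}$$

Suppose that some point of $\Delta$ is at least as close to $k$ as to $j$. Then so is a vertex of $\Delta$. This vertex is not $j$, and by (5) it is not $p_0$. So it is $p_1$, which gives

$$|k|^2\le2b|k|+\gamma k_2,\qquad\text{where }\gamma=R+2b_2\in[R/2,3R/2].\tag{6}$$

By (5), $\gamma k_2\le3|k|^2/4$, so (6) yields $|k|\le8b$. Inserting this in (5) and (6) gives $|k_2|\le32b^2/R$. Hence $k$ lies in a fixed rectangle of area $1024b^3/R$. This rectangle contains a facility other than $j$ with probability $O(Q^3/R^4)$.

If it contains none, every customer in $\Delta$ counts towards $\mathcal D(i,j)$. The number of customers other than $i$ in $\Delta$ is binomial with mean at least $4Q$. By Chernoff's bound, it is at most $Q$ with probability at most $e^{-Q}$. The expected number of pairs in question is therefore at most

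$$n\Big(\pi Q^{3/2}+\int_{Q^{3/4}}^\infty O(Q^3/R^4)\,2\pi R\,dR\Big)+n^2e^{-Q}=O(nQ^{3/2}).\qquad\square$$

For the lower bound, we must construct feasible sets around large empty discs. Opening everything outside the disc may overload facilities that happen to have few neighbours near its boundary. We therefore move the boundary slightly, so that it passes facilities at short intervals. The following version of Lipschitz percolation (Dirr et al., 2010) allows this. It is proved in the Appendix.

**Lemma 3.** *Let $M\ge3$ and $T\ge1$. Suppose that boxes $(s,t)\in\mathbb Z_M\times\{0,\dots,T-1\}$ are randomly declared empty, and that any $U$ given boxes are all empty with probability at most $36^{-U}$. Fix $s_0\in\mathbb Z_M$. With probability at least $4/5-M6^{-T}$, there is a function $g:\mathbb Z_M\to\{0,\dots,T-1\}$ with $g(s_0)=0$ such that, for all $s$, box $(s,g(s))$ is not empty and $|g(s+1)-g(s)|\le1$.*

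**Proposition 2.** *Under the assumptions of Theorem 2, $\mathbb E[\dim P]=\Omega(nQ^{3/2})$.*

*Proof.* Let $R_0=\varepsilon Q^{3/4}\le\sqrt n/8$. Condition on the positions of $i$ and $j$, and suppose that $i$ is central and $R=c_{ij}\in[R_0/2,R_0]$. We use polar coordinates around $i$ and write $r_k=c_{ik}$.

*Construction.* Put

$$M=\lfloor R^{2/3}\rfloor,\qquad\theta=2\pi/M,\qquad h=R\theta^2,\qquad T=\lfloor1/h\rfloor.$$

Then $h=\Theta(R^{-1/3})$, and $R\to\infty$ as $n\to\infty$. Divide the plane into $M$ sectors of angle $\theta$. For $t<T$, box $(s,t)$ consists of the points of sector $s$ with radius in $[R+th,R+(t+1)h)$. It is empty if it contains no facility other than $j$.

Each box lies in $\Gamma$ and has area at least $R\theta h=R^2\theta^3\ge8$. So $U$ given boxes are all empty with probability at most $(1-8U/n)^{n-1}\le36^{-U}$. Apply Lemma 3 with $s_0$ the sector of $j$. With probability at least $1/2$, a function $g$ exists, and we select one by a fixed rule.

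Let $F$ consist, in each sector $s$, of all facilities with radius at least $R+g(s)h$. Then $j\in F\subseteq J^\ge_{ij}$, and $F$ contains all facilities of radius at least $R+1$.

*Loads.* Assume that $J$ is regular. The expected load $\mu_k(F)$ is the area of the Voronoi cell of $k$ in $\Gamma$. Consider a point $p$ of this cell, and let $\rho$ be its radius.

First, let $\rho\ge R$. Within distance $\tau+1$ of $p$, there is a point of $\Gamma$ with radius at least $R+1+\tau$. The disc of radius $\tau$ around that point contains a facility, which belongs to $F$. Hence

$$\operatorname{dist}(p,F)\le2\tau+1.\tag{7}$$

These points contribute $O(\ln n)$ to the area of the cell.

Second, let $0<\rho<R$. Let $s$ be the sector of $p$, let $v$ be a facility in box $(s,g(s))$, and let $\alpha\in[0,\pi]$ be the angle between $p$ and $k$. The law of cosines gives

$$
\begin{aligned}
|p-k|^2&=(r_k-\rho)^2+4\rho r_k\sin^2(\alpha/2)\ \ge\ (r_k-\rho)^2+\rho R\alpha^2/3,\\
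|p-v|^2&\le(r_v-\rho)^2+2R^2\theta^2.
\end{aligned}\tag{8}
$$

The sectors of $p$ and $k$ are at most $\alpha/\theta+1$ steps apart. By the properties of $g$, we have $r_v-r_k\le(\alpha/\theta+2)h$. Since $0\le r_v-\rho\le2R$,

$$(r_v-\rho)^2-(r_k-\rho)^2\le2(r_v-\rho)(r_v-r_k)\le4R^2\theta\alpha+8R^2\theta^2.$$

Together with (8) and $|p-k|\le|p-v|$, this yields $\rho\alpha^2\le12R\theta\alpha+30R\theta^2$. Thus $\rho\alpha\le42R\theta$ if $\alpha\ge\theta$, and the same bound is immediate if $\alpha<\theta$. The cell therefore meets the circle of radius $\rho$ in length at most $84R\theta$. In total,

$$\mu_k(F)\le84R^2\theta+O(\ln n)=O(R^{4/3}+\ln n)=O(\varepsilon Q+\ln n),$$

which is at most $Q/8$. By Lemma 2, $F$ is infeasible with conditional probability at most $n^{-9}$.

*Counting kernels.* Call $(i,j)$ *good* if the above conditions on $i$ and $R$ hold, $g$ exists, no other customer is within distance $2$ of $i$, the set $J$ is regular, and $F$ is feasible. The condition on the other customers has probability $(1-4\pi/n)^{n-1}=\Omega(1)$ and is independent of the facilities. So a pair is good with probability

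$$\Omega(R_0^2/n)-O(n^{-9})=\Omega(Q^{3/2}/n).$$

For a good pair, $F\subseteq K_{ij}\subseteq J^\ge_{ij}$. Thus $j$ is the facility of $K_{ij}$ nearest to $i$, at distance $R$. Every other customer has distance less than $R$ from $K_{ij}$. For radius $\rho\ge R$, this follows from (7), since $R=\Omega((\ln n)^{3/4})$. For $2\le\rho<R$, inequality (8) gives $|p-v|^2\le(R-1)^2+2Rh<R^2$.

Consequently, $i$ is the unique customer farthest from $K_{ij}$, and the kernel determines both $i$ and $j$. Good pairs therefore have distinct nonempty kernels, and Corollary 1 completes the proof. □

### 5.3 Triangular perturbations

For triangular perturbations, almost every set $J^\ge_{ij}$ is itself feasible. This leaves little for any feasibility-based method to find.

**Theorem 3.** *For triangular perturbations and $C_0\ln n\le Q\le n/\ln n$, with probability $1-O(n^{-7})$,*

$$\dim P=n^2-\Theta(n^2/Q)\qquad\text{and}\qquad N=n^2-O(n^2/Q).$$

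*Proof.* Condition on a regular set of facility positions. For a customer at $p$, rescale the perceived costs affinely to $[0,1]$. The rescaled cost $X_k$ of facility $k$ is triangular with some mode $\gamma_k$. Its distribution function is $t^2/\gamma_k$ for $t<\gamma_k$, and $1-(1-t)^2/(1-\gamma_k)\ge t$ for $t>\gamma_k$. Using symmetry for the second inequality, we obtain

$$\Pr[X_k\le t]\ge t^2,\qquad\Pr[X_k>t]\ge(1-t)^2.\tag{9}$$

If $\gamma_k>0$, the density of $X_k$ is at most $2t/\gamma_k$. So the customer chooses $k$ from a given set $F$ of size $s$ with probability at most

$$\int_0^1\frac{2t}{\gamma_k}(1-t^2)^{s-1}\,dt=\frac1{\gamma_ks}.$$

Some facility lies within distance $\tau$ of $p$. Hence $\gamma_k\ge|p-k|/(2\sqrt{2n})$ whenever $|p-k|\ge2\tau$. Integrating over $p$ gives

$$\mu_k(F)\le4\pi\tau^2+8\pi n/s.$$

This is at most $Q/8$ if $s\ge s_0:=500n/Q$. By Lemma 2 and a union bound over $i,j,k$, all sets $J^\ge_{ij}$ of size at least $s_0$ are feasible with probability at least $1-n^{-7}$. They then equal their kernels.

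Next, we show that these sets are mostly distinct. Fix the ranking of $i$ and a set $S=J^\ge_{ij}$ with $s_0\le|S|\le n-s_0$. Form $\lceil s_0\rceil$ disjoint pairs $(k,k')$ with $k\in S$ and $k'\notin S$. Given their position, another customer $l$ prefers $k$ to $k'$ with probability at least $1/16$, by (9) with $t=1/2$. These events are independent across the pairs.

If one of them occurs, $S$ is not of the form $J^\ge_{lj'}$. Since $s_0\ge500\ln n$, none occurs with probability at most $(15/16)^{s_0}\le n^{-30}$. A union bound and Corollary 1 give

$$\dim P\ge n(n-2s_0-1)-1=n^2-O(n^2/Q).$$

The bound on $N$ follows from (3).

Conversely, every feasible set has at least $n/Q$ elements. So $x_{ij}$ vanishes on $P$ whenever $|J^\ge_{ij}|<n/Q$. Therefore $\dim P\le n^2-n(n/Q-1)+n\le n^2-n^2/(2Q)$. □

### 5.4 Logit perturbations

For small logit perturbations, the existing methods can be improved substantially.

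**Theorem 4.** *For logit perturbations with $Q\ge C_0\ln n$ and $C_0\sqrt{\ln n}\le\sigma\le\sqrt n/Q$,*

$$\mathbb E[\dim P]=\Theta(n\sigma^2Q^2)\qquad\text{and}\qquad\mathbb E[N]=\Omega(n^{3/2}\sigma Q).$$

We assume these parameter ranges in Lemmas 4 to 6. The variable $\exp(\tilde c_{ik}/\sigma)$ is exponential with rate $e^{-c_{ik}/\sigma}$. So a customer at $p$ chooses $k$ from $F$ with probability $w_p(k)/W_p(F)$, where

$$w_p(k)=e^{-|p-k|/\sigma},\qquad W_p(F)=\sum_{v\in F}w_p(v).$$

For customers $i\ne l$ and $R>0$, define

$$G_i=\{k:\xi_{ik}>1\},\qquad G_{il}=\{k\in G_i:\xi_{lk}<e^{-3}\},\qquad F(i,R)=\{k\in G_i:c_{ik}\ge R\}.$$

The next two lemmas show that the critical radius now has order $\sigma Q$. Both are proved in the Appendix.

**Lemma 4.** *Let $i$ be central, let $G_i$ be regular, and let $0<R\le\sqrt n/8$. If $F\supseteq F(i,R)$ and $k\in F$ satisfies $c_{ik}=R+t\sigma$ with $t\ge0$, then*

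$$\mu_k(F)=O\big(1+\min\{t,R/\sigma\}+e^{-t}R/\sigma\big).$$

**Lemma 5.** *There is an absolute constant $C_2$ such that, with probability $1-O(n^{-10})$, every feasible set contains a facility within distance $C_2\sigma Q$ of every customer.*

For $t\ge0$, call $(i,j)$ a *$t$-pair of radius $R$* if

$$i\text{ is central},\qquad R=c_{ij}-t\sigma\in(0,\sqrt n/8],\qquad e^{-t-1}\le\xi_{ij}\le e^{-t}.$$

Such a pair satisfies $R-\sigma\le\tilde c_{ij}\le R$, and therefore $F(i,R)\subseteq J^\ge_{ij}$.

**Lemma 6.** *Let $(i,j)$ and $(l,k)$ be $t$-pairs of radii $R\le R'$ with $i\ne l$. If $G_{il}$ is regular, then $F(i,R)\not\subseteq J^\ge_{lk}$.*

*Proof.* There is a point $q\in\Gamma$ with $|q-i|\ge R+\sigma$ and $|q-l|\le R+\sigma$: take $l$ itself, or move $l$ radially away from $i$. The disc of radius $\sigma$ around $q$ contains some $v\in G_{il}$. Then $v\in F(i,R)$, but

$$\tilde c_{lv}<(R+2\sigma)-3\sigma\le R'-\sigma\le\tilde c_{lk}.\qquad\square$$

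*Proof of Theorem 4.* By Lemma 1, the set $J$ and all sets $G_i$ and $G_{il}$ are regular with probability $1-O(n^{-8})$. Below, we apply Lemma 2 at most $O(n^3)$ times. All exceptional events together change the expectations by $o(1)$, so we disregard them.

*Lower bound on $\dim P$.* The expected number of $0$-pairs of radius $R\le\varepsilon\sigma Q$ is $\Omega(n\sigma^2Q^2)$. For such a pair $(i,j)$, Lemma 4 bounds all expected loads in $F(i,R)\cup\{j\}$ by $O(1+\varepsilon Q)$. By Lemma 2, this set is feasible, so

$$F(i,R)\cup\{j\}\subseteq K_{ij}\subseteq J^\ge_{ij}.$$

Pairs with the same customer have distinct kernels, because $j$ is the favourite of $i$ in $K_{ij}$. Pairs with different customers have distinct kernels by Lemma 6. Corollary 1 gives the bound.

*Upper bound on $\dim P$.* With probability $1-O(n^{-4})$, all $\xi_{ij}$ lie in $[n^{-6},n]$ and the conclusion of Lemma 5 holds. Suppose that $x_{ij}=1$ in some solution. This solution opens a facility $v$ with $c_{iv}\le C_2\sigma Q$. From $\tilde c_{ij}\le\tilde c_{iv}$, we get

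$$c_{ij}\le C_2\sigma Q+7\sigma\ln n=O(\sigma Q).$$

The expected number of pairs this close is $O(n\sigma^2Q^2)$. All other allocation variables vanish on $P$, and there are only $n$ location variables.

*Lower bound on $N$.* Regularity of $J$ gives $W_p(J)=\Omega(\sigma^2)$ for all $p\in\Gamma$. Since $\int w_p(k)\,dp\le2\pi\sigma^2$, we have $\mu_k(J)=O(1)$. By Lemma 2, $J$ is feasible, so *CloseViolatedFacs* deletes nothing.

Let $t=\ln(\sqrt n/(\varepsilon\sigma Q))$. Then $0\le t\le\ln n$ and $t\sigma\le\sqrt n/C_0<\sqrt n/16$. With probability $\Omega(1)$, customer $i$ is central and $\sqrt n/16\le c_{ij}\le\sqrt n/8$. Independently, $\xi_{ij}\in[e^{-t-1},e^{-t}]$ with probability $\Omega(e^{-t})$. The expected number of $t$-pairs is thus $\Omega(n^2e^{-t})=\Omega(n^{3/2}\sigma Q)$.

For each $t$-pair, Lemma 4 gives $\mu_j(J^\ge_{ij})=O(\ln n+\varepsilon Q)$. By Lemma 2, $\mathcal D(i,j)\le Q$, so *ImplDem* does not fix $x_{ij}$. By Lemma 6, the rule of Cánovas et al. identifies no two of these variables. □

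## 6 Conclusion

For strict preferences, comparing kernels is an optimal feasibility-based preprocessing method for the SSCFLPCP, and it runs in polynomial time. On random planar instances in the ranges of Table 1, its advantage depends on the preference type. For closest assignments, it improves on the existing methods by at most a constant factor in expectation. For triangular perturbations, even the optimal method leaves almost all variables. For small logit perturbations and capacities, it leaves polynomially fewer variables than the existing methods.

The bounds for random instances are asymptotic and their constants are large. They do not predict the percentages observed by Büsing et al. (2025b) for 300 facilities. They also concern the number of variables, not integrality gaps or solution times. It remains open how $\dim P$ behaves for sublogarithmic capacities and for logit scales below $\sqrt{\ln n}$. For triangular perturbations, Theorem 3 suggests turning to methods that use the costs to discard feasible solutions.

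## Appendix

We start with the regularity of random point sets.

*Proof of Lemma 1.* Partition $\Gamma$ into congruent squares of side $\ell\in[\tau/8,\tau/4]$. For large $C_1$, Chernoff's bound and a union bound show that, with probability at least $1-n^{-10}$, each square contains between $\ell^2/200$ and $2\ell^2$ retained points.

Consider a disc with centre in $\Gamma$ and radius $s\in[\tau,\sqrt n]$. It contains every square that meets the concentric disc of radius $s/2$. At least a quarter of this smaller disc lies in $\Gamma$. These squares therefore have total area at least $\pi s^2/16$ and contain at least $s^2/1100$ points. The squares meeting the original disc lie in a disc of radius $3s/2$, so they contain at most $15s^2$ points. □

The next proof is the path-counting argument of Dirr et al. (2010), adapted to a cycle.

*Proof of Lemma 3.* Define a directed graph on $\mathbb Z_M\times\{0,\dots,T\}$. There is an upward arc from $(s,t)$ to $(s,t+1)$ if $t<T$ and box $(s,t)$ is empty. There are downward arcs from $(s,t)$ to $(s\pm1,t-1)$ whenever $t\ge1$. A node is *reachable* if a path leads to it from level $0$.

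A simple path of length $\ell$ from level $0$ to level $t\ge1$ has $(\ell+t)/2$ upward arcs, which require distinct empty boxes. At most $3^\ell$ potential paths of length $\ell$ end at a given node. So a node at level $t\ge1$ is reachable with probability at most

$$\sum_{\ell\ge1}3^\ell\,6^{-(\ell+t)}=6^{-t}.$$

With probability at least $4/5-M6^{-T}$, no node $(s_0,t)$ with $t\ge1$ and no node at level $T$ is reachable. In that case, let $g(s)$ be the highest reachable level in column $s$. Maximality implies that box $(s,g(s))$ is not empty. The downward arcs give $g(s\pm1)\ge g(s)-1$. □

We turn to the expected loads under logit perturbations.

*Proof of Lemma 4.* We use polar coordinates around $i$. Let $q\in\Gamma$ have radius at least $R$. Within distance $\sigma$ of $q$, there is a point of $\Gamma$ with radius at least $R+\sigma$. Applying regularity to the disc of radius $\sigma$ around that point gives

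$$|\{v\in F:|v-q|\le2\sigma\}|\ge\sigma^2/1100.\tag{10}$$

In particular, $W_q(F)=\Omega(\sigma^2)$. Since $\int w_q(k)\,dq\le2\pi\sigma^2$, the points of radius at least $R$ contribute $O(1)$ to $\mu_k(F)$.

Now fix $0<\rho<R$. For $r\ge R$, let

$$\delta(r,\alpha)=\sqrt{(r-\rho)^2+4\rho r\sin^2(\alpha/2)},\qquad H(r)=\int_{-\pi}^{\pi}e^{-\delta(r,\alpha)/\sigma}\,d\alpha.$$

Here $\delta(r,\alpha)$ is the distance between points of radii $\rho$ and $r$ at angle $\alpha$. For $p$ of radius $\rho$ and $q$ of radius $R$, inequality (10) implies

$$\frac{\sigma^2}{1100}\,w_p(q)\le e^2\sum_{v\in F:\,|v-q|\le2\sigma}w_p(v).$$

Integrate over $q$ with respect to arc length. Each $v$ contributes on an arc of length at most $4\pi\sigma$. Hence $W_p(F)=\Omega(\sigma RH(R))$. With $r=c_{ik}$, the integral of $w_p(k)/W_p(F)$ over the circle of radius $\rho$ is therefore

$$O\!\left(\frac{\rho H(r)}{\sigma RH(R)}\right)=O\!\left(\frac{H(r)}{\sigma H(R)}\right).\tag{11}$$

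Since $\delta$ increases in $r$, we always have $H(r)\le H(R)$. We claim that $H(r)\le4e^{-t}H(R)$ if $\rho\le R-t\sigma$. Write

$$u(r,\alpha)=\delta(r,\alpha)-(r-\rho)=\frac{4\rho r\sin^2(\alpha/2)}{\delta(r,\alpha)+r-\rho}.$$

The assumption on $\rho$ gives $r-\rho\le2(R-\rho)$ and $\delta(r,\alpha)\le\delta(R,\alpha)+t\sigma\le2\delta(R,\alpha)$. Thus $u(r,\alpha)\ge u(R,\alpha)/2$.

Moreover, $u(R,\alpha)$ is an increasing convex function of $\sin(|\alpha|/2)$ that vanishes at zero. For $|\alpha|\le\pi$, we have $\sin(|\alpha|/8)\le\frac12\sin(|\alpha|/2)$. So $u(R,\alpha)/2\ge u(R,\alpha/4)$, and

$$H(r)\le e^{-t}e^{-(R-\rho)/\sigma}\int_{-\pi}^{\pi}e^{-u(R,\alpha/4)/\sigma}\,d\alpha\le4e^{-t}H(R).$$

Finally, integrate (11) over $\rho\in(0,R)$. Radii up to $R-t\sigma$ contribute $O(e^{-t}R/\sigma)$, and the remaining radii contribute $O(\min\{t,R/\sigma\})$. □

The last proof must cover all feasible sets at once, including sets tailored to the realised preferences.

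*Proof of Lemma 5.* Condition on all positions, and assume that $I$ and $J$ are regular. Fix a customer $i$ and a facility $v$ with $R=c_{iv}>C_2\sigma Q$, where $C_2\ge1$. Let $\mathcal F$ be the family of sets $F\subseteq J$ in which $v$ is the facility nearest to $i$. We show that, with high probability, no member of $\mathcal F$ is feasible.

Divide the plane around $i$ into $\lceil2\pi R/\sigma\rceil$ equal sectors, and put $B=\lfloor240\sigma^2\rfloor$. Let $F\in\mathcal F$. In each sector, list the facilities of $F$ with radius at most $3R$ as $k_1,k_2,\dots$ by increasing radius. The *front* of $F$ consists of the first $12B$ facilities of each list, or the whole list if it is shorter. A front has $O(\sigma R)$ elements.

We first show that a customer $l$ within distance $R/2$ of $i$ chooses from the front with probability at least $1/2$. Two facilities of one list whose radii differ by at most $\sigma$ are at distance at most $4\sigma$. By regularity, the radius of $k_{s+B}$ therefore exceeds that of $k_s$ by more than $\sigma$. So the radius of $k_{s+12B}$ exceeds it by more than $12\sigma$.

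At radius $r\ge R$, moving outwards increases the distance to $l$ at a rate of at least $(r-R/2)/(r+R/2)\ge1/3$. Moving across a sector at radius at most $3R$ changes this distance by at most $3\sigma$. Hence $k_{s+12B}$ is at least $\sigma$ farther from $l$ than $k_s$ is, which means

$$w_l(k_{s+12B})\le e^{-1}w_l(k_s).$$

Summing over all lists, the listed facilities outside the front have total weight at most $W_l(F)/e$. Facilities of radius above $3R$ are at least $R$ farther from $l$ than $v$ is. Their total weight is at most $ne^{-R/\sigma}w_l(v)\le W_l(F)/10$. The front thus carries at least half of the weight.

There are $m\ge R^2/4400$ customers within distance $R/2$ of $i$, and they choose independently. For a fixed $F\in\mathcal F$, Hoeffding's inequality shows that at least $m/4$ of them choose from the front, except with probability $e^{-m/8}$.

To make this uniform in $F$, consider each possible front $\Phi$. Let $F_\Phi$ be the union of all members of $\mathcal F$ with front $\Phi$. This union belongs to $\mathcal F$ and has front $\Phi$, because additional facilities occur only beyond radius $3R$ or after the first $12B$ entries of a list. If $F\in\mathcal F$ has front $\Phi$, then $\Phi\subseteq F\subseteq F_\Phi$. So a customer whose favourite in $F_\Phi$ lies in $\Phi$ has the same favourite in $F$.

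It therefore suffices to take a union bound over the sets $F_\Phi$. Their number is at most

$$(n+1)^{O(\sigma R)}\le\exp\big(O(R^2/C_2)\big),$$

where we use $R\ge C_2\sigma\ln n$. For large $C_2$, it follows that, except with probability $e^{-\Omega(R^2)}$, the front of every $F\in\mathcal F$ receives at least $m/4$ customers.

The total capacity of a front is $O(\sigma RQ)=O(R^2/C_2)$, which is less than $m/4$ for large $C_2$. Hence no member of $\mathcal F$ is feasible. Since $R^2\ge(\ln n)^3$, a union bound over the $n^2$ pairs $(i,v)$ completes the proof. □
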